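# Trimmed Alignment of Poisson Point Clouds: A Macroscopic Basin in Dimension Three and Spurious Minimizers in Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimmed nearest-neighbor methods for rigid alignment, such as trimmed ICP and its Gauss-Newton version, are known to approach critical points. We prove that, on random structures, they find the correct movement from far away. The structures are Poisson clouds with of the order of $n$ points, filling dilates of Lipschitz bodies $K\subset L$ in $\mathbb R^d$. They share any fixed positive fraction of their points, up to Gaussian noise of any fixed positive level, and a fixed fraction of the pairs is trimmed.

Suppose that $d\ge3$ and that every infinitesimal movement pushes part of $K$ out of $L$. Then, with probability tending to one, the basin of the true movement has a size independent of $n$ on the scale of the bodies. From a start in the basin at macroscopic distance, $\Theta(n^{2/d})$ iterations reduce the error to $O(n^{-1/d})$ interatomic spacings. Consequently, a number of random starts independent of $n$ suffices for any fixed success probability below one.

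Suppose instead that $d=2$, or that $K$ can slide into the interior of $L$, and that a positive fraction of the points is not shared. Then every macroscopic neighborhood of the true movement contains $\Omega(n^{(d+1)/2})$ spurious local minimizers, with probability arbitrarily close to one.

**Key words:** Structural alignment, Iterative closest point, Gauss-Newton method, Low Order-Value Optimization, Basin of attraction, Poisson process.

## 1 Introduction

Two structures are compared by moving one of them until it lies on the other. For an unknown correspondence between atoms, Andreani, Martínez, Martínez and Yano [1] score a movement as follows. Each moved atom is joined to the nearest atom of the other structure, a prescribed fraction of the longest joins is discarded, and the squared lengths of the others are added. This merit function is a minimum of smooth functions [2], and it is proved in [1] that a Gauss-Newton method approaches its critical points. For rigid movements, one version of that method is the trimmed iterative closest point (ICP) algorithm [4, 7].

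Such a theorem does not say which critical point is reached. Local minimizers are singled out in [1] as the main obstacle, and random restarts are used against them, with uneven success. One binding site was located in 75 of 100 trials, while a smaller one was missed in 10000 trials.

There is a good reason to expect failure. Once the atoms are displaced by more than a few interatomic spacings, almost every nearest-neighbor pair is wrong. For $n$ atoms in space, about $n^2$ movements can be distinguished at that resolution. If each of them could hold a local minimizer, restarting might be no better than exhaustive search. We give conditions on the dimension and the shapes under which these minimizers are absent, and conditions under which they are present.

### 1.1 Results

Our structures are Poisson clouds of unit density in $rK$ and $rL$, where $K\subset L$ are fixed Lipschitz bodies, $r\to\infty$ and $n=r^d$. A fraction $p>0$ of the first cloud is copied from the second, and Gaussian noise of level $\sigma>0$ is added. Movements are rigid, and a fraction $\kappa\in(0,1)$ of the pairs is retained. We call $K$ *anchored* if every infinitesimal movement pushes part of it out of $L$. When $K=L$, this excludes only bodies with a continuous symmetry.

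1. **Critical points.** Let $d\ge3$ and let $K$ be anchored. There is a neighborhood of the true movement, defined by the two shapes alone, which contains displacements of the order of $r$ spacings. With probability tending to one, all critical points in it, and all global minimizers, lie within $O(1/r)$ spacings of the true movement (Theorems 1 and 6).

2. **Convergence.** Under the same hypotheses, trimmed ICP and the Gauss-Newton iteration reach that accuracy in $O(r^2)$ iterations from every start well inside the neighborhood. From a macroscopic distance they need $\Omega(r^2)$ iterations (Theorem 8). A random start succeeds with probability bounded away from zero (Corollary 1).

3. **Spurious minimizers.** Let $p<1$, and suppose that $d=2$ or that small translations carry $K$ into the interior of $L$. Then, with probability arbitrarily close to one, each macroscopic neighborhood of the true movement contains $\Omega(r^{d(d+1)/2})$ spurious local minimizers (Theorem 9). For a site buried in a three-dimensional structure, this is the $n^2$ anticipated above.

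The mechanism is a competition between two forces. In the bulk, the wrong pairs exert a total force of mean zero and size $r^{d/2}$. At the surface they exert a systematic force of size $r^{d-1}$, which increases the overlap of the bodies. The second force dominates exactly when $d>2$. It brings the structures to within a bounded number of spacings, and then the correct pairs take over.

### 1.2 Earlier Work

The convergence theorems in [1, 4, 7, 16] concern monotone decrease, critical points or local minima. The size of the basin is examined experimentally in [16]. Local convergence rates for registration to a surface are obtained in [17]. Worst-case and smoothed iteration bounds for ICP under translations are proved in [3, 8], without identifying the limit.

Global guarantees have been obtained by other algorithms: branch and bound [19], enumeration of small witness sets [11], and an exact method for planar bijective matching [5]. Inertia ellipsoids give a provably good initialization when the two clouds have nearly equal second moments [12], which a fragment and its host need not have. We know of no earlier proof that the nearest-neighbor iteration between two discrete clouds reaches sub-spacing accuracy from a basin whose relative size is independent of the number of points.

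Several ideas are borrowed. Comparing a surface term $r^{d-1}$ with a bulk fluctuation $r^{d/2}$ is the argument of Imry and Ma [9] for random-field magnets. Comparing an empirical landscape with its mean is standard for smooth losses and independent samples [14]; here the loss is nonsmooth and both clouds are random. The anchoring condition is a continuous version of the positive grips of [15]. The change of measure in Section 6 uses the second-moment method of hypothesis testing [10].

Section 2 defines the model, the algorithm and the conditions on the shapes. Section 3 computes the mean landscape. Section 4 transfers it to the random merit function, and Section 5 proves convergence. Section 6 constructs the spurious minimizers, and Section 7 lists what remains open.

**Notation.**

$|\cdot|$ is the Euclidean norm or the volume, $\|\cdot\|$ is the operator norm of a matrix, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

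$\omega$ is the volume of the unit ball. Integrals over boundaries use surface measure.

$c$ and $C$ are positive constants that may change from line to line and never depend on $r$. All assertions are made for sufficiently large $r$.

## 2 Mathematical Formulation

### 2.1 Structures and Poses

Let $d\ge2$, and let $K\subset L$ be nonempty open subsets of the unit ball of $\mathbb R^d$ with Lipschitz boundaries. Fix $p\in(0,1]$, $\sigma>0$ and $\kappa\in(0,1)$, and put $n=r^d$.

Structure $B$ is a Poisson process of intensity one in $rL$. To form Structure $A$, keep each point of $B\cap rK$ independently with probability $p$. Add an independent Poisson process of intensity $1-p$ in $rK$, whose points are called *private*. Finally, displace all these points by independent $N(0,\sigma^2\mathrm{Id})$ vectors, whose density we denote by $\chi$. Thus $A$ is a Poisson process of intensity $\beta=1_{rK}*\chi$.

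The user receives $A$ unlabeled and after an unknown rigid movement. The algorithms below are equivariant, so we take the true movement to be the identity.

A *pose* is a map $Tx=Rx+z$ with $R\in SO(d)$. We use the left-invariant metric
$$\operatorname{dist}(T,T')=r\|R-R'\|+|z-z'|,\qquad \delta(T)=\operatorname{dist}(T,\mathrm{id}).$$
Since $|Tx-T'x|\le(1+|x|/r)\operatorname{dist}(T,T')$, it measures displacements in interatomic spacings.

An *infinitesimal movement* is a field $v(x)=\Omega x+z$ with $\Omega$ skew-symmetric. Its norm is $\|v\|=r\|\Omega\|+|z|$ and its flow is $e^{sv}$. We have $\delta(e^{v})\le\|v\|$. Every pose with $\delta(T)\le r/2$ equals $e^{sv}$ for some unit $v$ and some $s\in[\delta(T),2\delta(T)]$.

The *reduced* pose and field are $\hat Ty=T(ry)/r$ and $\hat v(y)=v(ry)$. They act on $K$ and are measured by the same formulas with $r=1$. The reduced pose of $e^{sv}$ is $e^{(s/r)\hat v}$.

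Two elementary facts will be used repeatedly. Let $u(x)=Mx+z$ be an affine map of *size* $\Delta=r\|M\|+|z|>0$.

**(G1)** For $\eta<1/4$, the set $\{x:|x|\le2r,\ |u(x)|\le\eta\Delta\}$ lies in a slab of width $8\eta r$.

**(G2)** If $u(x)=Tx-x$, then $\int_{|x|\le2r}e^{-c|u(x)|^2}dx\le Cn/\delta(T)^2$.

If $r\|M\|<\Delta/4$, both follow from $|u|\ge\Delta/4$ on the ball. Otherwise, (G1) follows by using a top singular direction of $M$. For (G2), integrate first along an invariant plane on which $R-\mathrm{Id}$ is a similarity of ratio $\|M\|\ge\Delta/(4r)$.

### 2.2 Merit Function and Algorithm

Let $n_A=\#A$ and $q=\lfloor\kappa n_A\rfloor$, and let $D(y)$ be the distance from $y$ to $B$. The merit function $f(T)$ is the sum of the $q$ smallest numbers $D(Ta)^2$, $a\in A$.

A *matching* $\mu$ consists of a set $I\subset A$ of $q$ atoms and a map $b:I\to B$. As shown in [1],
$$f=\min_\mu f_\mu,\qquad f_\mu(T)=\sum_{a\in I}|Ta-b(a)|^2.$$
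A matching is *active* at $T$ if $f_\mu(T)=f(T)$. For a smooth function $H$ of the pose, write
$$\partial_vH(T)=\tfrac{d}{ds}H(Te^{sv})\big|_{s=0},\qquad |\nabla H(T)|=\max_{\|v\|=1}\partial_vH(T).$$
A pose is *critical* if $|\nabla f_\mu(T)|=0$ for some active $\mu$. Local minimizers of $f$ are critical.

**Algorithm ALIGN**

Let $\tau\in(0,2)$ be fixed and let $T_0$ be given. For $k=0,1,2,\dots$, execute Steps 1 and 2.

**Step 1.** Find a matching $\mu$ active at $T_k$.

**Step 2.** Apply one of the following rules.

**Rule P:** $T_{k+1}$ is a global minimizer of $f_\mu$, found by solving a Procrustes problem.

**Rule GN:** $T_{k+1}=T_ke^{\tau v}$, where $v$ minimizes $\sum_{a\in I}|T_ka+R_kv(a)-b(a)|^2$ and $R_k$ is the rotation part of $T_k$.

Rule P is trimmed ICP. Rule GN is the Gauss-Newton step of [1], written in exponential coordinates.

### 2.3 Anchored Bodies and Funnels

In this subsection all poses and fields are reduced. Let $\nu$ be the outer normal of $K$. Infinitesimal movements have no divergence. Hence $\int_{\partial K}\langle v,\nu\rangle=0$ and, for Lipschitz $H$,
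$$\frac d{ds}\int_KH(Se^{sv}y)\,dy=\int_{\partial K}H(Se^{sv}y)\langle v(y),\nu(y)\rangle.\tag{1}$$
After integration in $s$, this identity extends to $H=1_L$ by bounded pointwise approximation.

Put $\Gamma=\partial K\cap\partial L$. We say that $K$ is **anchored** if
$$\int_\Gamma\langle v,\nu\rangle_+>0\quad\text{for every infinitesimal movement }v\ne0.$$
If $K=L$, failure means that $\langle v,\nu\rangle=0$ almost everywhere, so that the flow of $v$ preserves $K$. More generally, if $L$ has no continuous symmetry, then $K$ is anchored whenever $\Gamma$ misses a sufficiently small part of $\partial L$.

The *overlap* of a pose is $V(S)=|SK\cap L|/|K|$. Define $\Phi(S,v)$ as the minimum of $\int_{\partial K}\theta\langle v,\nu\rangle$ over the measurable $\theta:\partial K\to[0,1]$ that equal $0$ where $Sy\in L$ and $1$ where $Sy\notin\bar L$. We call $S$ *regular* if $\Phi(S,v)>0$ for some $v$. When $S(\partial K)\cap\partial L$ has zero area, (1) gives $\Phi(S,v)=-|K|\,\partial_vV(S)$, so regular then means not stationary for the overlap.

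For $\alpha\in(\kappa,1)$, let $U_\alpha$ be the connected component of $\{V>\alpha\}$ containing the identity. We call $U_\alpha$ a **funnel** if every pose in $\bar U_\alpha$ other than the identity is regular.

Let $\operatorname{sd}$ be the signed distance to $\partial L$, positive outside $L$.

**Theorem 1.** *Assume that $K$ is anchored.*

*(a) Let $s_k\to0^+$, let $v_k\to v$ be unit fields, and put $\ell_k(y)=\operatorname{sd}(e^{s_kv_k}y)/s_k$. Let $\theta_k:\partial K\to[0,1]$ be measurable. Suppose that $\theta_k(y)\to1$ where $\liminf\ell_k(y)>0$, and $\theta_k(y)\to0$ where $\limsup\ell_k(y)<0$. Then*
$$\int_{\partial K}\theta_k\langle v_k,\nu\rangle\to\int_\Gamma\langle v,\nu\rangle_+>0.$$

*(b) $U_\alpha$ is a funnel for all $\alpha$ sufficiently close to $1$.*

*Proof.* At almost every $y\in\Gamma$ both boundaries have tangent planes. Their outer normals agree there, because $K\subset L$. At such a point $\ell_k(y)\to\langle v(y),\nu(y)\rangle$. At points of $\partial K\setminus\Gamma$ we have $\ell_k\to-\infty$. Dominated convergence proves (a).

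By (a) and compactness, there are small $\rho,c>0$ such that $\Phi(e^{sv},v)\ge c$ for all unit $v$ and $0<s\le\rho$. These poses are regular. By (1) with $H=1_L$,
$$|K|\,(1-V(e^{\rho v}))\ge\int_0^\rho\Phi(e^{sv},v)\,ds\ge c\rho.$$
So, if $\alpha>1-c\rho/|K|$, the set $U_\alpha$ is contained in $\{e^{sv}:\|v\|=1,\ 0\le s<\rho\}$. □

## 3 The Mean Landscape

We first replace trimming by truncation. Put
$$\varphi_t(s)=\min\{s,t\}^2,\qquad F_t(T)=\sum_{a\in A}\varphi_t(D(Ta)),\qquad m_t(T)=\mathbb EF_t(T).$$
Let $t(T)$ be the $q$-th smallest of the distances $D(Ta)$. For all $t$ we have $f(T)\ge F_t(T)-(n_A-q)t^2$, with equality if $t=t(T)$. Therefore
$$f(T')-f(T)\ge F_t(T')-F_t(T)\quad\text{for }t=t(T)\text{ and every }T'.\tag{2}$$

Fix $\alpha\in(\kappa,1)$. Choose $t_+\ge1$ and $t_-\in(0,1/2]$ so that
$$(\alpha-\kappa)t_+^2\ge1+\int_0^\infty2se^{-\omega s^d}ds,\qquad \omega(2t_-)^d(1+\chi(0))\le\kappa/2.\tag{3}$$
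From now on $t\le t_+$, and all constants are uniform in $t$.

The Mecke formula [13] states that $\mathbb E\sum_{x\in B}H(x,B)=\int_{rL}\mathbb EH(x,B\cup\{x\})\,dx$. Together with the isotropy of the noise, it gives
$$m_t(T)=\int_{rK}\big[G(Tx)-pW(Tx,x)\big]dx,\tag{4}$$
where
$$G(y)=\int\chi(y'-y)\,\mathbb E\varphi_t(D(y'))\,dy',$$
$$W(y,x)=\int\chi(y'-y)\,\mathbb E\big[\varphi_t(D(y'))-\varphi_t(|y'-x|)\big]_+dy'.$$
Here $W$ is the expected saving that an atom obtains from the presence of its own original.

We always have $\mathbb P(D(y')>s)\ge e^{-\omega s^d}$, with equality when the ball of radius $s$ about $y'$ lies in $rL$. Put $g=\int_0^t2se^{-\omega s^d}ds$, and note that $t^2-g\ge c$ for $t\ge t_-$. We record three properties.

**(M1)** We have $g\le G\le t^2$, and the first two derivatives of $G$ are bounded. The function $G$ differs from $g$ inside $rL$, and from $t^2$ outside $rL$, by at most $Ce^{-c\ell^2}$, where $\ell$ is the distance to $\partial(rL)$.

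**(M2)** $W(y,x)$ and its first two derivatives in $y$ are bounded by $Ce^{-c|y-x|^2}$. This holds because the expectation in its definition vanishes for $|y'-x|\ge t$.

**(M3)** Let $\Lambda$ be the set of points of $rK$ within $2t_+$ of $\partial(rL)$, so that $|\Lambda|\le Cr^{d-1}$. For $x\in rK\setminus\Lambda$ we have $W(y,x)=w(|y-x|)$, with $|w'(\ell)|\le C\ell$. If $t\ge t_-$, then $-w'(\ell)\ge c\,\ell e^{-\ell^2/(2\sigma^2)}$.

To verify (M3), observe that for such $x$ the expectation equals $\int_{|y'-x|}^t2se^{-\omega s^d}ds$ when $|y'-x|<t$. Differentiating the convolution and symmetrizing in the first coordinate, we obtain
$$-w'(\ell)=2e^{-\ell^2/(2\sigma^2)}\int_{|\zeta|<t}\zeta_1\sinh(\ell\zeta_1/\sigma^2)\,e^{-\omega|\zeta|^d}\chi(\zeta)\,d\zeta.$$

**Theorem 2.** *For every pose $T$,*
$$m_t(T)=n|K|\big[t^2-(t^2-g)V(\hat T)\big]-p\int_{rK}W(Tx,x)\,dx+O(r^{d-1}),\tag{5}$$
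*and the integral lies between $0$ and $Cn/\delta(T)^2$. If $t\ge t_-$, then*
$$m_t(T)-m_t(\mathrm{id})\ge cn\min\{\delta(T)^2,1\}-Cr^{d-1}.\tag{6}$$

*Proof.* Since $\partial L$ is Lipschitz, the error in (M1) has integral $O(r^{d-1})$. This proves (5). The bound on the integral follows from (M2) and (G2).

Since $V\le1=V(\mathrm{id})$, (5) and (M3) give
$$m_t(T)-m_t(\mathrm{id})\ge p\int_{rK}\big[w(0)-w(|Tx-x|)\big]dx-Cr^{d-1}.$$
Now $w(0)-w(\ell)\ge c\min\{\ell^2,1\}$. By (G1), $|Tx-x|\ge c\delta(T)$ on at least half of $rK$. This proves (6). □

**Theorem 3.** *Let $t\in[t_-,t_+]$.*

*(a) For every pose, $|\nabla m_t(T)|\le Cr^{d-1}+Cn\min\{\delta(T),\delta(T)^{-2}\}$.*

*(b) For every $s_0$ there is $c>0$ such that $\partial_vm_t(e^{sv})\ge cns-Cr^{d-1}$ for all unit $v$ and $0\le s\le s_0$.*

*(c) If $K$ is anchored and $U_\alpha$ is a funnel, there is $C_1$ such that $|\nabla m_t(T)|\ge cr^{d-1}$ whenever $\hat T\in\bar U_\alpha$ and $\delta(T)\ge C_1/r$.*

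*Proof.* Put $\theta_T(y)=(G(T(ry))-g)/(t^2-g)\in[0,1]$. By (4) and (1),
$$\partial_vm_t(T)=(t^2-g)\,r^{d-1}\int_{\partial K}\theta_T\langle\hat v,\nu\rangle-p\int_{rK}\langle\nabla_yW(Tx,x),Rv(x)\rangle\,dx.\tag{7}$$
Let $\|v\|=1$. The first term is $O(r^{d-1})$. The second is $O(n/\delta(T)^2)$ by (M2) and (G2), and it is $O(r^{d-1}+n\delta(T))$ by (M3). This proves (a).

Next let $T=e^{sv}$ with $s\le r$, and put $\ell(s)=|e^{sv}x-x|$. We have $e^{sv}x-x=\int_0^se^{u\Omega}v(x)\,du$. Moreover, $\langle e^{u\Omega}y,e^{u'\Omega}y\rangle\ge|y|^2/2$ for $|u-u'|\le r$. Hence, for $x\in rK$,
$$\tfrac12s^2|v(x)|^2\le\ell^2\le s^2,\qquad \ell\ell'\ge\tfrac12s|v(x)|^2.$$
For $x\notin\Lambda$, (M3) gives
$$-\tfrac d{ds}W(e^{sv}x,x)\ge cse^{-s^2/(2\sigma^2)}|v(x)|^2.$$
For $x\in\Lambda$, (M2) bounds the modulus of this derivative by $C|v(x)|e^{-cs^2|v(x)|^2}\le C\min\{1,1/s\}$. By (G1), $\int_{rK\setminus\Lambda}|v|^2\ge cn$. Therefore
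$$\partial_vm_t(e^{sv})\ge(t^2-g)r^{d-1}\int_{\partial K}\theta_T\langle\hat v,\nu\rangle+cnse^{-s^2/(2\sigma^2)}-Cr^{d-1}\min\{1,1/s\}.\tag{8}$$
This proves (b).

For (c) we consider three ranges of distance.

*Intermediate distances.* We claim that there are $s_0$, $\rho\in(0,1]$ and $c>0$ such that the boundary integral in (8) is at least $c$ for $s_0\le s\le\rho r$. Otherwise there is a sequence with $s\to\infty$, $s/r\to0$ and $\hat v$ convergent, along which the integral has nonpositive upper limit. The signed distance from $T(ry)$ to $\partial(rL)$ is $s$ times $\operatorname{sd}(e^{(s/r)\hat v}y)/(s/r)$. So, by (M1), the functions $\theta_T$ satisfy the hypothesis of Theorem 1(a), which is a contradiction. After enlarging $s_0$, (8) gives $\partial_vm_t(e^{sv})\ge cr^{d-1}$ for $s_0\le s\le\rho r$.

*Small distances.* For $C_1/r\le s\le s_0$ with $C_1$ large, the same bound follows from (b). This settles all poses with $C_1/r\le\delta(T)\le\rho r/2$.

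*Large distances.* Suppose that (c) fails for $\delta(T)\ge\rho r/2$. Then there is a sequence with $r\to\infty$, $\hat T\to S\in\bar U_\alpha\setminus\{\mathrm{id}\}$ and $|\nabla m_t(T)|=o(r^{d-1})$. Choose a unit $\hat v$ with $\Phi(S,\hat v)>0$. By (M1), $\theta_T\to0$ where $Sy\in L$, and $\theta_T\to1$ where $Sy\notin\bar L$. Hence the boundary integral in (7) has lower limit at least $\Phi(S,\hat v)$. The second term of (7) is $O(r^{d-2})$, so we have a contradiction. □

## 4 Critical Points

Put $Z_t=F_t-m_t$.

**Theorem 4.** *For every $k\ge2$, all poses $T,T'$ and all $t,t'\le t_+$,*
$$\|Z_t(T)\|_k\le C_k\sqrt n,\qquad \|Z_t(T)-Z_{t'}(T')\|_k\le C_k\sqrt n\,\big(\operatorname{dist}(T,T')+|t-t'|\big).$$

*Proof.* Divide the second variable by $\operatorname{dist}(T,T')+|t-t'|$. Both variables then have the form $X-\mathbb EX$ with $X=\sum_{a\in A}\psi(a,B)$. Here $|\psi(a,B)|\le C(1+|a|/r)$, and $\psi$ depends on $B$ only through its points within $t_+$ of $Ta$ or $T'a$.

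Cover $rL$ by $O(n)$ disjoint unit cubes. To each cube attach its points of $B$ and the atoms of $A$ that originate in it, with their noise vectors. These data are independent for different cubes.

Resample the data of one cube. The only terms of $X$ affected are those of the old and new atoms originating in it, and those for which $Ta$ or $T'a$ is within $t_+$ of it. The sum of $1+|a|/r$ over each of these families is a Poisson sum with bounded cumulants of every order. For the last family, this is because $\beta(a)(1+|a|/r)^j\le C_j$ and $a$ ranges over a set of bounded volume. Hence the change in $X$ has $L^k$ norm at most $C_k$.

Reveal the cubes one at a time. Each martingale difference $d_i$ of $X$ is a conditional expectation of such a change, so $\|d_i\|_k\le C_k$. Burkholder's inequality [6], in the form $\|\sum d_i\|_k^2\le C_k\sum\|d_i\|_k^2$, completes the proof. □

Let $\mathcal E$ be the event on which the following three properties hold.

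**(E1)** $\big|n_A-|K|n\big|\le n^{0.6}$, and $|a|\le2r$ for all $a\in A$.

**(E2)** $\sum_{a\in I}|u(a)|^2\ge cn\Delta^2$ for every set $I\subset A$ of $q$ atoms and every affine map $u$ of size $\Delta$.

**(E3)** For all $t\le t_+$ and all poses with $\delta(T),\delta(T')\le10r$,
$$|Z_t(T)|\le n^{0.6},\qquad|Z_t(T)-Z_t(T')|\le n^{0.6}\big(\operatorname{dist}(T,T')+1/n\big).$$

Then $\mathbb P(\mathcal E)\to1$. Property (E1) follows from Poisson and Gaussian tail bounds.

For (E2), note that given $n_A$ the atoms are independent and identically distributed. Slabs form a Vapnik-Chervonenkis class, so their empirical frequencies converge uniformly, at a rate independent of the distribution [18]. Hence, for small $\eta$ and with probability tending to one, every slab of width $8\eta r$ contains fewer than $q/2$ atoms. Now apply (G1).

For (E3), take a net of mesh $n^{-3}$ in $(T,t)$. It has polynomial size. Theorem 4 with large $k$ and Markov's inequality give both bounds, with a factor $1/2$, at all points and pairs of the net. Under (E1), $Z$ is $Cn$-Lipschitz in $(T,t)$, and (E3) follows.

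The next theorem turns these estimates on values into an estimate on the gradient of every active matching. In particular, ties need no separate treatment.

**Theorem 5.** *Assume $\mathcal E$. Let $V(\hat T)\ge\alpha$, let $\mu$ be active at $T$, and put $t=t(T)$.*

*(a) $t_-\le t\le t_+$.*

*(b) For every field $v$, and every pose $T'$ with $\Delta=\operatorname{dist}(T,T')$,*
$$f_\mu(Te^v)=f_\mu(T)+\partial_vf_\mu(T)+\sum_{a\in I}|v(a)|^2+O\big(n\|v\|^2(1+\|v\|)/r\big),\tag{9}$$
$$f_\mu(T')\ge f_\mu(T)-|\nabla f_\mu(T)|\,\Delta+cn\Delta^2.\tag{10}$$

*(c) $|\partial_vf_\mu(T)-\partial_vm_t(T)|\le Cn^{0.6}$ for every unit $v$, where $t$ is held fixed in the derivative.*

*Proof.* Positive overlap implies $\delta(T)\le4r$, so (E3) applies.

(a) If $t>t_+$, then $F_{t_+}(T)\ge(1-\kappa)n_At_+^2$. By (5), (3) and (E3), however,
$$F_{t_+}(T)\le n|K|\big[(1-\kappa)t_+^2-1+o(1)\big].$$
If $t<t_-$, then $4t_-^2n_A-F_{2t_-}(T)\ge3t_-^2q$. The expectation of the left side is at most $4t_-^2\,\mathbb E\#\{a:D(Ta)\le2t_-\}$. By the Mecke formula and (3), this is at most $2t_-^2\kappa|K|n$. Both cases contradict (E1) and (E3).

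(b) The residuals $e_a=Ta-b(a)$, $a\in I$, have norm at most $t_+$. For any pose $T''$,
$$f_\mu(TT'')-f_\mu(T)=2\sum_{a\in I}\langle R(T''a-a),e_a\rangle+\sum_{a\in I}|T''a-a|^2.$$
Since $e^va-a=v(a)+O(\|v\|^2/r)$ and $|e^va-a|\le|v(a)|\le2\|v\|$, we obtain (9).

For (10), take $T''=T^{-1}T'$ and write $T''x=R''x+z''$. The field $v(x)=\frac12(R''-R''^{\mathsf T})x+z''$ has $\|v\|\le\Delta$, and
$$T''a-a-v(a)=-\tfrac12(R''-\mathrm{Id})^{\mathsf T}(R''-\mathrm{Id})a$$
has norm at most $\Delta^2/r$. So the first term above is at least $-|\nabla f_\mu(T)|\Delta-Cn\Delta^2/r$. The second is at least $cn\Delta^2$ by (E2).

(c) Let $s=n^{-1/2}$. Since $f_\mu\ge f$ with equality at $T$, (9) and (2) give
$$s\,\partial_vf_\mu(T)+Cns^2\ge f(Te^{sv})-f(T)\ge F_t(Te^{sv})-F_t(T).$$
By (M1) and (M2), the second derivative of $m_t$ along the flow is $O(n)$. So, by (E3), the right side is at least
$$s\,\partial_vm_t(T)-Cns^2-2n^{0.6}s.$$
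Divide by $s$. The opposite inequality follows on replacing $v$ by $-v$. □

The dimension enters now: if $d\ge3$, then $r^{d-1}\ge n^{2/3}$, which dominates $n^{0.6}$.

**Theorem 6.** *Let $d\ge3$, let $K$ be anchored, and let $U_\alpha$ be a funnel. The following hold on $\mathcal E$, and hence with probability tending to one.*

*(a) If $\hat T\in\bar U_\alpha$ and $\delta(T)\ge C_1/r$, then $|\nabla f_\mu(T)|\ge cr^{d-1}$ for every active $\mu$. Thus every critical pose in the funnel satisfies $\delta(T)<C_1/r$.*

*(b) For every $C_2$ there is $C_3$ such that every pose with $f(T)\le f(\mathrm{id})+C_2r^{d-2}$ satisfies $\delta(T)\le C_3/r$. This applies to all global minimizers.*

*Proof.* Part (a) follows from Theorems 3(c) and 5.

Let $T$ be as in (b). We have $f(\mathrm{id})\le qt_+^2$, whereas $\delta(T)>10r$ would make every $D(Ta)$ at least $5r$. So $\delta(T)\le10r$. With $t=t(\mathrm{id})$, (2), (6) and (E3) give
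$$f(T)-f(\mathrm{id})\ge cn\min\{\delta(T)^2,1\}-Cr^{d-1}-2n^{0.6}.\tag{11}$$
Hence $\delta(T)\le Cr^{-1/2}$, and $T=e^{sv}$ with $\|v\|=1$ and $s\le1$. Integrating Theorem 3(b), and using (2) and the second bound of (E3), we obtain
$$f(T)-f(\mathrm{id})\ge cns^2-Cr^{d-1}s-1=r^{d-2}\big[c(rs)^2-Crs\big]-1.$$
Therefore $rs$ is bounded. □

## 5 Convergence of the Algorithm

**Theorem 7.** *Assume $\mathcal E$ and $V(\hat T_k)\ge\alpha$. Put $\gamma_k=|\nabla f_\mu(T_k)|$, where $\mu$ is the matching found at Step 1. Under either rule,*
$$f(T_{k+1})\le f(T_k)-c\gamma_k^2/n,\qquad\operatorname{dist}(T_k,T_{k+1})\le C\gamma_k/n\le C.$$

*Proof.* The residuals are bounded, so $\gamma_k\le Cn$. By (E1) and (E2), the form $Q(v)=\sum_{a\in I}|v(a)|^2$ lies between $cn\|v\|^2$ and $Cn\|v\|^2$.

The field $v$ of Rule GN minimizes $\partial_vf_\mu(T_k)+Q(v)$. Hence $\partial_vf_\mu(T_k)=-2Q(v)$, which gives $\|v\|\le C\gamma_k/n$. The minimum value is $-Q(v)$, and comparison with multiples of a steepest direction gives $Q(v)\ge c\gamma_k^2/n$. By (9),
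$$f_\mu(T_ke^{\tau v})=f(T_k)-\big(2\tau-\tau^2+O(1/r)\big)Q(v).\tag{12}$$
Rule P decreases $f_\mu$ at least as much, and $f\le f_\mu$. This proves the first inequality. The second follows from (10), since $f_\mu(T_{k+1})\le f_\mu(T_k)$. □

**Remark 1.** In [1] the trial step is $1.75$, the Armijo parameter is $10^{-4}$, and backtracking is observed to be rare. By (12), in our setting this step passes the Armijo test at every pose with overlap at least $\alpha$. So the line search is never activated there.

**Theorem 8.** *Let $d\ge3$, let $K$ be anchored, let $U_\alpha$ be a funnel, and let $\eta>0$. There are $c,C>0$ such that, with probability tending to one, every run of Algorithm* **ALIGN** *with $V(\hat T_0)\ge\alpha+\eta$ has the following properties.*

*(a) If $\hat T_0\in U_\alpha$, then $\delta(T_k)\le C/r$ and $f(T_k)\le f(\mathrm{id})+Cr^{d-2}$ for all $k\ge Cr^2$.*

*(b) If $\delta(T_0)\ge\eta r$, then $\delta(T_k)\ge\eta r/2$ for all $k\le cr^2$.*

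*(c) If $\hat T_0\notin U_\alpha$, then $\delta(T_k)\ge cr$ for all $k$.*

*Proof.* Assume $\mathcal E$. We first show that the reduced iterates remain in the component $U'$ of $\{V>\alpha\}$ that contains $\hat T_0$.

Suppose that $\hat T_k$ is the first iterate outside $U'$. By Theorem 7, $f(T_k)\le f(T_0)$, and $\hat T_k$ is within $C/r$ of $\partial U'$, where $V=\alpha$. By uniform continuity, $V(\hat T_k)\le\alpha+o(1)$. Since $V(\mathrm{id})=1$, it follows that $\delta(T_k)\ge cr$. Thus the integral in (5) is $O(r^{d-2})$ at $T_k$, while it is nonnegative at $T_0$. With $t=t(T_0)$, (2), (5) and (E3) give
$$f(T_k)-f(T_0)\ge n|K|(t^2-g)\,\eta-o(n)>0,$$
a contradiction. Since $U_\alpha$ is a neighborhood of the identity, this also proves (c).

For (a), note that $f(T_0)\le qt_+^2\le Cn$. By Theorems 6(a) and 7, each iteration with $\delta(T_k)\ge C_1/r$ decreases $f$ by at least $cr^{2d-2}/n=cr^{d-2}$. So $\delta(T_j)<C_1/r$ for some $j\le Cr^2$.

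Let $\mu$ be active at the identity. By Theorems 3(a) and 5(c), $|\nabla f_\mu(\mathrm{id})|\le Cr^{d-1}$. Hence, by (9),
$$f(T_j)\le f_\mu(T_j)\le f(\mathrm{id})+Cr^{d-2}.$$
All later iterates satisfy the same bound, and Theorem 6(b) applies to them.

For (b), Theorems 3(a) and 5(c) give $\gamma_k\le Cr^{d-1}$ as long as $\delta(T_k)\ge\eta r/2$. By Theorem 7, each such step has length at most $C/r$. So at least $cr^2$ steps are needed to travel the distance $\eta r/2$. □

Thus, among the starts with overlap at least $\alpha+\eta$, the successful ones are exactly those in the funnel. This set depends neither on the positions of the atoms, nor on $p$, nor on $\sigma$.

Consider now the following multistart procedure. Rotate $A$ uniformly at random, and place its centroid uniformly in the ball of radius $4r$ about the centroid of $B$. Run $\lceil Cr^2\rceil$ iterations. Do this $M$ times independently, and return the final iterate with the least value of $f$.

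**Corollary 1.** *If $d\ge3$ and $K$ is anchored, there are $c,C>0$ such that the returned pose satisfies $\delta(T)\le C/r$ with probability at least $1-(1-c)^M-o(1)$.*

*Proof.* Choose a funnel by Theorem 1(b), and let $\eta=(1-\alpha)/2$. On $\mathcal E$, each reduced start falls in the fixed neighborhood $U_\alpha\cap\{V>\alpha+\eta\}$ of the identity with probability at least $c$. If one of them does, Theorem 8(a) shows that the returned pose has $f(T)\le f(\mathrm{id})+Cr^{d-2}$. Apply Theorem 6(b). □

## 6 Spurious Minimizers

We say that $K$ is **loose** if $\bar K+z\subset L$ for arbitrarily small vectors $z$. A buried site, with $\bar K\subset L$, is loose. Let $N=d(d+1)/2$ be the dimension of the space of poses.

**Theorem 9.** *Assume that $p<1$, and that either $d=2$ or $K$ is loose. For all $\rho,\varepsilon>0$ there is $c>0$ such that, for large $r$ and with probability at least $1-\varepsilon$, the function $f$ has at least $cr^N$ local minimizers $T$, at mutual distances at least one, which satisfy*
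$$cr\le\delta(T)\le\rho r,\qquad f(T)\ge f(\mathrm{id})+cn.$$

The idea of the proof is to plant a faint resemblance between $A$ and $B$ at a wrong pose. It will be strong enough to create a local minimizer, but too faint to change the law of the data appreciably.

*Proof.* Choose a small nonzero translation, and a closed ball $O$ of reduced poses about it, such that every $S\in O$ satisfies
$$V(S)\ge\alpha,\qquad\delta(S)\le\rho,\qquad|Sy-y|\ge c\ \text{ on }K.$$
In the loose case we also require that $SK$ stay at distance at least $c$ from the complement of $L$.

For $\hat T\in O$, the second term of (7) is exponentially small by (M2). The first is $O(r)=O(\sqrt n)$ if $d=2$, and is exponentially small in the loose case. Thus
$$|\nabla m_t(T)|\le C\sqrt n\qquad(\hat T\in O,\ t\in[t_-,t_+]).\tag{13}$$

Let $O'$ be the ball with the same center and half the radius. We will prove the following claim: *there is $M'$ such that, for every fixed $T_0$ with $\hat T_0\in O'$, the function $f$ has a local minimizer within $M'$ of $T_0$ with probability at least $1-\varepsilon/3$.*

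The claim implies the theorem. Choose $cr^N$ such poses at mutual distances at least $2M'+1$. By Markov's inequality, at least half of them have a nearby local minimizer, with probability at least $1-2\varepsilon/3$. The bound on the values follows on $\mathcal E$ from (11), whose derivation uses neither $d\ge3$ nor anchoring.

To prove the claim we choose constants $M$, $\lambda$ and $J$, in that order. All estimates are uniform in $T_0$.

*Planting.* For $j=1,\dots,J$, put $T_jx=T_0x+3je_1$, where $e_1$ is the first coordinate vector. Let
$$h(y)=1_{\{D(y)\le1\}}-\mathbb P(D(y)\le1).$$
Under $\mathbb P$, the private atoms form a Poisson process of intensity $(1-p)\beta$, independent of the other data. Define $\mathbb P_j$ by giving them, conditionally on the other data, the intensity
$$(1-p)\beta(a)\big[1+\lambda n^{-1/2}h(T_ja)\big].$$
Let $Y_j=d\mathbb P_j/d\mathbb P$. For a Poisson process of finite intensity measure $\pi$ and bounded $u$, one has $\mathbb E\prod_a(1+u(a))=\exp\int u\,d\pi$ [13]. This gives
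$$\mathbb E[Y_iY_j\mid B]=\exp\Big(\frac{(1-p)\lambda^2}{n}\int\beta(a)\,h(T_ia)\,h(T_ja)\,da\Big).$$
The exponent is at most $\lambda^2|K|$ in modulus. If $i\ne j$, its mean is zero, because $h(T_ia)$ and $h(T_ja)$ are centered and depend on disjoint balls. Its variance is $O(1/n)$, because the integrand has a bounded range of dependence. Hence $\mathbb EY_iY_j\to1$ for $i\ne j$, and
$$\mathbb E\Big(\frac1J\sum_{j=1}^JY_j-1\Big)^2\le\frac{e^{\lambda^2|K|}}J+o(1).\tag{14}$$

*Effect on the landscape.* A sample of $\mathbb P_j$ is obtained from a sample of $\mathbb P$ as follows. Delete each private atom with probability $\lambda n^{-1/2}h(T_ja)_-$, and add a Poisson process of intensity $(1-p)\lambda n^{-1/2}\beta(a)h(T_ja)_+$. Let $F'_t$ be the truncated sum after this change, and put
$$\Psi_t(T)=\frac1n\int\beta(a)\,\mathbb E\big[h(T_ja)\varphi_t(D(Ta))\big]da.$$
The difference $F'_t(T)-F_t(T)$ has mean $(1-p)\lambda\sqrt n\,\Psi_t(T)$. Given $B$, its variance is $O(\sqrt n)$. Its conditional mean has variance $O(1)$, again by the bounded range of dependence. Therefore
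$$n^{-1/2}\big(F'_t(T)-F_t(T)\big)-(1-p)\lambda\Psi_t(T)\to0\quad\text{in probability.}\tag{15}$$
The expected number of changed atoms is $O(\sqrt n)$, so the Lipschitz constant of the left side in $(T,t)$ is bounded in probability. Hence (15) holds uniformly on
$$\Theta=\{T:\operatorname{dist}(T,T_j)\le M\}\times[t_-,t_+].$$

At $T=T_j$, the expectation in $\Psi_t$ is the covariance of a nonincreasing and a nondecreasing function of $D(T_ja)$, so it is nonpositive. If the ball of radius $t_+$ about $T_ja$ lies in $rL$, this covariance is a strictly negative continuous function of $t$ alone. Since $V(\hat T_j)\ge\alpha$, we get $\Psi_t(T_j)\le-c_0$ for some $c_0>0$.

On the other hand, the expectation vanishes when $|Ta-T_ja|>1+t_+$. So (G2) gives $|\Psi_t(T)|\le C/M^2+o(1)$ when $\operatorname{dist}(T,T_j)=M$. The constants $c_0$ and $C$ do not depend on $M$, $\lambda$ or $J$. Fix $M$ so large that
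$$\Psi_t(T)-\Psi_t(T_j)\ge c_0/2\quad\text{whenever }\operatorname{dist}(T,T_j)=M.\tag{16}$$

*Fluctuations.* We use the following chaining bound [18, Section 2.2]. If a continuous process on a bounded convex subset of $\mathbb R^m$ satisfies $\|X_x-X_{x'}\|_k\le H|x-x'|$ for some $k>m$, then $\mathbb E\sup|X_x-X_{x'}|\le CH$. Apply it to $(v,t)\mapsto Z_t(T_je^v)$, $\|v\|\le2M$, using Theorem 4. Together with (13), it yields $C_4$, independent of $\lambda$ and $J$, such that
$$F_t(T)-F_t(T_j)\ge-C_4\sqrt n\quad\text{on }\Theta$$
with probability at least $1-\varepsilon/9$.

*Conclusion.* Fix $\lambda$ with $(1-p)\lambda c_0/2>C_4+1$. By (15) and (16), with probability at least $1-\varepsilon/9-o(1)$ we have $F'_t(T)>F'_t(T_j)$ for all $t\in[t_-,t_+]$ and all $T$ at distance $M$ from $T_j$.

The event $t(T_j)\in[t_-,t_+]$ has $\mathbb P$-probability tending to one, by Theorem 5(a). The same holds under $\mathbb P_j$, because $\mathbb EY_j^2$ is bounded. So, by (2), with $\mathbb P_j$-probability at least $1-\varepsilon/9-o(1)$, the function $f$ exceeds $f(T_j)$ on the whole sphere of radius $M$ about $T_j$. It then has a local minimizer inside that sphere, hence within $M'=M+3J$ of $T_0$.

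This holds for every $j$, and therefore under the average of the laws $\mathbb P_j$. By (14), we can choose $J$ so that this average is within $\varepsilon/9$ of $\mathbb P$ in total variation. The claim follows. □

**Remark 2.** If $K$ is loose, the algorithm also moves much more slowly than in Theorem 8. On $O$ we have $m_t=n|K|g+o(1)$. So, on $\mathcal E$, (2) shows that $f$ decreases by at most $3n^{0.6}$ while the iterates remain in $O$. By Theorem 7, the squared lengths of these steps add up to $O(n^{-0.4})$. By the Cauchy-Schwarz inequality, a run started in $O'$ needs at least $cr^2n^{0.4}$ iterations to leave $O$.

## 7 Concluding Remarks

For anchored Poisson structures in three dimensions, the wrong pairs create no critical points in the funnel away from the true movement, and their surface force leads the iteration towards it. A bounded number of random starts, each run for $O(n^{2/3})$ iterations, then locates the global minimizers to within $O(n^{-1/3})$ spacings with any fixed probability below one. For a buried site this force is absent, and if $p<1$ at least of the order of $n^2$ spurious minimizers appear. This agrees qualitatively with the failure of multistart on a small binding site reported in [1].

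The results are asymptotic, and their constants are not explicit. A Poisson cloud has neither excluded volume nor chain structure. For realistic packings the function $w$ need not be monotone, which may create minimizers near the true movement. We have not treated internal rotations, the cases $\kappa=1$ and $\sigma=0$, starts with overlap at most $\kappa$, or, for $d\ge3$, bodies that are neither anchored nor loose. Finally, Theorem 9 shows that Theorem 6 fails in the plane, but it does not show that a given planar run is caught by one of the spurious minimizers. We expect that it is.
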